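\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\A}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bY}{\mathbf Y}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\F}{\mathbb F}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}

\title{The Computational Delay of Secure State-Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we ask how many samples an \emph{efficient} algorithm needs to reconstruct the state of a noiseless rational linear system with $n$ states and at most $s$ attacked sensors. If every nonzero state is seen by at least $d>2s$ sensors within $\tau$ samples, those samples determine the state. We show that, for $2s$-eigenvalue observable systems, $\lfloor ns/(d-2s)\rfloor$ further samples allow it to be computed in polynomial time. We then show that, unless $\mathrm P=\mathrm{UP}$, this delay has the optimal worst-case exponent. For every $0\le\alpha<1$ and small $\varepsilon>0$, there are systems with distinct eigenvalues, observable from each single sensor and with $d\ge 3n^\alpha s$ at the first sample, for which $n^{1-\alpha}+1$ samples allow polynomial-time reconstruction, whereas reconstruction from $n^{1-\alpha-\varepsilon}$ samples inverts any prescribed injective circuit. The system depends only on the circuit, so the lower bound survives unlimited offline computation unless $\mathrm{UP}\subseteq\mathrm{P/poly}$. Without eigenvalue observability, under the same assumptions, there are $N^{1-\varepsilon}$-sparse observable systems with $N$ scalar sensors for which no number of samples allows $N^\varepsilon$ attacks to be corrected efficiently.
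\end{abstract}

\maketitle

\section{INTRODUCTION}

The subject of this paper is the time at which the state of a Cyber-Physical System becomes available to its controller when some sensors are controlled by an adversary. If computation is free, this time is known. Let $d_\tau$ be the least number of sensors that see a nonzero initial state during the first $\tau$ samples. These samples determine the state under $s$ attacks exactly when $d_\tau>2s$ \cite{FTD}. For long windows, this is the condition of $2s$-sparse observability \cite{ST}. Finding the state is the Secure State-Reconstruction (SSR) problem, which has been approached by exhaustive search \cite{CWH}, convex relaxation \cite{FTD}, and satisfiability solvers \cite{SMT}.

Mao, Mitra, Sundaram, and Tabuada \cite{MMST} showed that SSR is NP-hard in general, but that a majority vote solves it when each eigenvalue is observable by $2s+1$ sensors. This covers all $2s$-sparse observable systems whose eigenvalues have geometric multiplicity one. They conjectured that the remaining case is intractable. Their algorithm has a cost that its running time does not show: each sensor must collect enough data to estimate its modes by itself. For a scalar sensor and a system with $n$ states this can take $n$ samples, even if the sensors jointly determine the state at the first sample. A controller cannot use the estimate in the meantime. We determine how much of this wait is necessary.

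The closest lower bounds come from coding theory. Bruck and Naor \cite{BN} proved that maximum-likelihood decoding remains hard when the code is known in advance, with no promise that the error is uniquely correctable. Kudria and Luo \cite{KL} recently proved randomized NP-hardness of bounded distance decoding below half the minimum distance. Hair and Sahai \cite{HS} proved that the minimum distance of a code of length $N$, over any field, is NP-hard to approximate within $N^{1-\varepsilon}$. In our terms, their result concerns the computation of the sparse observability index. These results are static and do not address the value of further samples. Moreover, in control the plant is known at design time, so one wants a lower bound for a fixed plant that is guaranteed to be sparse observable.

We work with exact rational data. Recall that $\mathrm P\ne\mathrm{UP}$ is equivalent to the existence of worst-case injective one-way functions, and that it holds if factoring is hard. We prove the following:
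\begin{enumerate}
\item For every system with $d_\tau>2s$, a delay of $\lfloor ns/(d_\tau-2s)\rfloor$ samples suffices to predict, in polynomial time, the future outputs of all unattacked sensors. For $2s$-eigenvalue observable systems, it suffices to reconstruct the state.
\item For $2s$-eigenvalue observable systems with $d_1\ge3n^\alpha s$, where $0\le\alpha<1$, this gives $n^{1-\alpha}+1$ samples. Unless $\mathrm P=\mathrm{UP}$, the exponent $1-\alpha$ cannot be lowered, even if the dynamics is a cyclic shift and every sensor alone makes the system observable.
\item Without eigenvalue observability, waiting need not help. Unless $\mathrm P=\mathrm{UP}$, reconstruction is intractable for a fixed family of $N^{1-\varepsilon}$-sparse observable systems with $N$ scalar sensors and at most $N^\varepsilon$ attacks. This establishes the conjecture of \cite{MMST} under that assumption.
\item For efficiently constructible families of plants, $\mathrm P\neq\mathrm{UP}$ is also necessary for these lower bounds. An analogous equivalence holds when offline computation is unlimited.
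\end{enumerate}

Thus redundancy and time can be exchanged. In the worst case, and up to factors $n^{\varepsilon}$, the product of the redundancy $d_1/s$ and the number of samples must reach the state dimension before efficient reconstruction is possible.

Our algorithm combines the idea of an annihilating polynomial, familiar from algebraic decoding, with the joint treatment of words that share an error support \cite{MK} and a balanced choice of independent equations, in the spirit of \cite{BK}. The lower bound uses signed local assignments, introduced in \cite{DKRS}, and the expansion of multiplicity codes, due to Kalev and Ta-Shma \cite{KT}. These two tools, together with consistency checks on planes, are also used in \cite{HS} to extract a satisfying assignment from a sparse vector. We need a description of \emph{all} sparse solutions, and we give a self-contained proof of one. That proof also borrows proof composition \cite{AS}, memory checking by fingerprints \cite{BEGKN}, and the use of a quotient to certify a value of a polynomial \cite{KZG}.

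Sections \ref{sec:prelim} and \ref{sec:form} fix the notation and the problem. Section \ref{sec:alg} gives the algorithm. Section \ref{sec:enc} encodes a computation as a sparse attack, and Section \ref{sec:hard} derives the hard plants from this encoding. Section \ref{sec:owf} contains the equivalence with one-way functions, and Section \ref{sec:concl} concludes.

\section{PRELIMINARIES AND NOTATIONS}\label{sec:prelim}

Running times are measured in bit operations, and logarithms are in base two. We write $\F_q$ for the field with a prime number $q$ of elements, and $\cP_e$ for the space of polynomials in $\F_q[Z]$ of degree less than $e$.

Fix a field of weights, which in our applications is $\mathbb R$. A \emph{measure} on a finite set $S$ is a function $\mu$ from $S$ to this field, with no sign restriction. Its \emph{atoms} are the points where it is nonzero. Its image under a map $g$ is the measure $g_*\mu(v)=\sum_{g(x)=v}\mu(x)$.

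The class UP consists of the languages in NP having a verifier that accepts at most one witness per input. A function is \emph{honest} if its input length is polynomially bounded in its output length. We use the following result of \cite{GS,Ko}: $\mathrm P=\mathrm{UP}$ if and only if every honest, injective, polynomial-time function can be inverted on its image in polynomial time. The size of a Boolean circuit counts its inputs, gates, and outputs.

\section{PROBLEM FORMULATION}\label{sec:form}

\subsection{System Model}
We study the system
\begin{equation}\label{eq:sys}
\x(k+1)=\A\x(k),\qquad \y_i(k)=\bC_i\x(k)+\mathbf e_i(k),\quad i=1,\dots,N,
\end{equation}
with $\x(k)\in\mathbb R^n$ and rational matrices $\A$ and $\bC_i$. The signals $\mathbf e_i$ are arbitrary on an unknown, time-invariant set of at most $s\ge1$ sensors, and zero on the others. Let $\cO_i^\tau$ be the matrix obtained by stacking $\bC_i,\bC_i\A,\dots,\bC_i\A^{\tau-1}$.

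\subsection{Window Distance and Eigenvalue Observability}
\begin{definition}[Window distance]
The distance of \eqref{eq:sys} over $\tau$ samples is
$$d_\tau=\min_{\x\ne0}\big|\{i:\cO_i^\tau\x\ne0\}\big|.$$
We call the system \emph{$r$-sparse observable} if $d_n>r$. We call a tuple $(\A,\bC,s,\tau)$ \emph{well posed} if $d_\tau>2s$.
\end{definition}

For a well-posed tuple, at most one initial state explains $\tau$ samples of all but $s$ sensors, since the difference of two such states is seen by at most $2s$ sensors.

\begin{definition}[Eigenvalue observability \cite{MMST}]
Sensor $i$ \emph{observes} an eigenvalue $\lambda$ if no eigenvector for $\lambda$ lies in $\ker\bC_i$. The system is \emph{$r$-eigenvalue observable} if every eigenvalue is observed by at least $r+1$ sensors.
\end{definition}

\subsection{Reconstruction from a Window}
\begin{problem}[SSR for a well-posed tuple $(\A,\bC,s,\tau)$]\label{prob}\ \\
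{\bf Input:} Rational measurements $\y_i(0),\dots,\y_i(\tau-1)$, $i=1,\dots,N$, generated by \eqref{eq:sys} with at most $s$ attacked sensors.\\
{\bf Question:} Find $\x(0)$.
\end{problem}

Our algorithm receives the tuple as part of its input. Our lower bounds hold even when the algorithm is designed for one fixed sequence of tuples.

\section{WINDOWS THAT ALLOW RECONSTRUCTION IN POLYNOMIAL TIME}\label{sec:alg}

The algorithm does not begin by looking for the state or for the attacked sensors. It looks for some nonzero polynomial $\Lambda$ for which it can compute $\Lambda(\A)\x(0)$. Every additional sample provides one more coefficient of $\Lambda$, and this freedom absorbs one false equation.

\begin{theorem}\label{thm:predict}
Consider any system \eqref{eq:sys}, and let $T\ge0$ satisfy
\begin{equation}\label{eq:cond}
(d_\tau-2s)(T+1)>ns.
\end{equation}
From $\tau+T$ samples, one can compute in deterministic polynomial time a nonzero polynomial $\Lambda$ of degree at most $T$ and the vector $\Lambda(\A)\x(0)$. One can then extend the record of every sensor to $n$ samples, in polynomial time, so that the extension is exact for every unattacked sensor.
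\end{theorem}

\begin{proof}
Let $d$ be the least integer with $(d-2s)(T+1)>ns$, so that $d\le d_\tau$, and let $\nu=n+T+1$. For $0\le j\le T$, stack $\y_i(j),\dots,\y_i(j+\tau-1)$ into a vector $\bY_i(j)$. Define
$$\mathbf R_i=\big[\,\cO_i^\tau\mid\bY_i(0)\ \cdots\ \bY_i(T)\,\big],\qquad \mathbf X=\big[\,\x(0)\ \cdots\ \x(T)\,\big].$$
If sensor $i$ is unattacked, then $\mathbf R_i=\cO_i^\tau[\,\mathbf I_n\mid\mathbf X\,]$. Its rows therefore lie in the unknown $n$-dimensional row space $\Gamma\subseteq\mathbb R^\nu$ of $[\,\mathbf I_n\mid\mathbf X\,]$.

Give each sensor a counter, initially zero, and perform the following \emph{run} $d-s$ times without resetting the counters. Start with $U=\{0\}$, and call sensor $i$ \emph{pending} if some row of $\mathbf R_i$ is outside $U$. While at least $d-s$ sensors are pending, choose a pending sensor with the smallest counter, enlarge $U$ by one such row, and increase that counter by one. A run has at most $\nu$ steps.

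Every run ends with $\Gamma\subseteq U$. Indeed, at that point at most $d-1$ sensors are pending or attacked. The matrices $\cO_i^\tau$ of the other sensors have joint rank $n$, so the rows of their matrices $\mathbf R_i$ span $\Gamma$.

No counter exceeds $\nu$. Raising one to $\nu+1$ would require $d-s$ counters to be at least $\nu$ already, which accounts for all available steps. Hence the attacked sensors supply at most $s\nu$ rows over all runs. On the other hand, the rows chosen in a run are independent, and at most $n$ of them lie in $\Gamma$. A run ending with $U=\mathbb R^\nu$ thus takes at least $T+1$ rows from attacked sensors. If every run ended in this way, we would have $(d-s)(T+1)\le s(n+T+1)$, contrary to the choice of $d$.

Some run therefore ends with a proper subspace $U\supseteq\Gamma$. Compute a nonzero rational vector $(\mathbf v,-\lambda_0,\dots,-\lambda_T)$ orthogonal to $U$. Orthogonality to $\Gamma$ says that $\mathbf v=\Lambda(\A)\x(0)$ for $\Lambda(Z)=\sum_j\lambda_jZ^j$. We have $\Lambda\ne0$, since otherwise $\mathbf v=0$ as well.

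Finally, every unattacked sensor satisfies
$$\sum_{j\le\deg\Lambda}\lambda_j\,\y_i(k+j)=\bC_i\A^k\mathbf v,\qquad k\ge0.$$
We extend all records by solving this recurrence for its last term. The runs only perform rank tests on rows of the matrices $\mathbf R_i$, and $n$ steps of the recurrence produce numbers of polynomial length.
\end{proof}

\begin{corollary}\label{cor:alg}
Suppose that \eqref{eq:sys} is $2s$-eigenvalue observable and $d_\tau>2s$. Then $\x(0)$ can be reconstructed in deterministic polynomial time from
$$\tau+\left\lfloor\frac{ns}{d_\tau-2s}\right\rfloor$$
samples. In particular, if $d_1\ge3n^\alpha s$ with $\alpha\ge 0$, then $\lfloor n^{1-\alpha}\rfloor+1$ samples suffice.
\end{corollary}

\begin{proof}
Both choices of $T$ satisfy \eqref{eq:cond}. Extend the records by Theorem \ref{thm:predict} and apply the majority vote of \cite{MMST}. In rational arithmetic, the vote is carried out as follows. Factor the characteristic polynomial of $\A$ over $\mathbb Q$, which takes polynomial time \cite{LLL}, and let $\mathbb Q^n=\bigoplus_pX_p$ be the primary decomposition. The invariant subspace $\ker\cO_i^n$ is the direct sum of its intersections with the $X_p$. It meets $X_p$ trivially exactly when sensor $i$ observes the roots of $p$. For such a sensor, if it is unattacked, every state that explains its $n$ samples has the correct component in $X_p$. There are at least $2s+1$ such sensors, so a majority of them give that component.
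\end{proof}

\begin{remark}
When all eigenvalues have geometric multiplicity one, $d_\tau>2s$ already implies $2s$-eigenvalue observability \cite{MMST}. For example, such a system with $n=1000$, $s=2$, and $d_1=104$ is reconstructed from $21$ samples, whereas voting directly may require $1000$. The algorithm never computes $d_\tau$.
\end{remark}

\section{ENCODING A COMPUTATION AS A SPARSE ATTACK}\label{sec:enc}

Our lower bounds rest on the next theorem. It turns any injective function into a linear map acting on very sparse vectors, whose kernel contains only vectors with many nonzero entries.

\begin{theorem}\label{thm:enc}
Fix $\delta>0$. Given a Boolean circuit $f$ of size $\ell$, one can compute in deterministic polynomial time integers $L\ge\ell$ and $1\le M\le L^\delta$, and a matrix $\bH$ with entries in $\{-1,0,1\}$, at most $L^{1+\delta}$ columns, and nonzero kernel, with the following properties.
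\begin{enumerate}
\item There are polynomial-time maps $E$ and $\sigma$ such that, for every input $w$, the vector $E(w)$ is a $0$--$1$ vector with $M$ ones and
$$\bH E(w)=\sigma(f(w)).$$
Moreover, $w$ can be computed from $E(w)$ in polynomial time.
\item If $f$ is injective, then over every field each nonzero vector in $\ker\bH$ has more than $L$ nonzero entries.
\end{enumerate}
\end{theorem}

Throughout this section, $\kappa>10$ is a fixed integer with $8/\kappa\le\delta/3$, and implicit constants depend only on $\kappa$. By padding $f$, we may assume that $L$ exceeds any required constant. Put $m_*=\lceil\log L\rceil^{20}$. To each integer $m\ge m_*$ we attach:
\begin{itemize}
\item a prime $q$ with $m^{\kappa+4}\le q\le2m^{\kappa+4}$;
\item the least multiple $b$ of $\kappa$ with $m^{\kappa b}>6L$, so that $b\le2m^{1/20}$;
\item the error parameter $\theta=m^{-2}$.
\end{itemize}

\subsection{Fingerprints}
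A finite family $\Phi$ of maps on a set is \emph{$\eta$-lossless} if, for every subset $\Omega$ with $|\Omega|\le3L$, the average of $|\phi(\Omega)|$ over $\phi\in\Phi$ is at least $(1-\eta)|\Omega|$. When families are composed with independent choices, their errors add. We will repeatedly use the following \emph{comparison principle}: if $\eta<1/2$, two measures with at most $L$ atoms each and with the same image under every $\phi\in\Phi$ are equal. Otherwise, let $\Omega$ be the set of atoms of their difference. Some $\phi$ has $|\phi(\Omega)|>|\Omega|/2$, so some atom is alone in its fiber and cannot cancel.

For $y\in\F_q$, the \emph{jet} $J_yx$ of a polynomial $x$ is its remainder modulo $(Z-y)^b$. The next lemma is a form of the theorem of Kalev and Ta-Shma, and the proof follows their method.

\begin{lemma}[\cite{KT}]\label{lem:KT}
The family $(J_y)_{y\in\F_q}$ is $\theta$-lossless on the polynomials of degree less than $9m$ over any field containing $\F_q$.
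\end{lemma}

\begin{proof}
Let $1\le|\Omega|\le3L$, $h=m^\kappa$, and $B=9mbh$. The polynomials $Q(Z,W_0,\dots,W_{b-1})$ of degree less than $B$ in $Z$ and less than $h$ in each $W_j$ form a space of dimension $Bh^b>2B|\Omega|$. For $x\in\Omega$, the polynomial $Q[x]=Q(Z,x,x',\dots,x^{(b-1)})$ has degree less than $2B$. Hence some nonzero $Q$ satisfies $Q[x]=0$ for all $x\in\Omega$. Choose one of least total degree in the $W$'s. It must involve some $W_j$; take $j$ largest and let $Q_j=\partial Q/\partial W_j$. Since $h<q$, we have $Q_j\ne0$. By minimality, $Q_j[x]\ne0$ for some $x\in\Omega$.

Let $y\in\F_q$ not be a root of $Q_j[x]$, and suppose that $J_y\tilde x=J_yx$ for another $\tilde x\in\Omega$. Then $\tilde x-x$ vanishes at $y$ to some exact order $p$ with $b\le p<q$. For $i\le j$, its $i$th derivative vanishes to exact order $p-i\ge1$. In the Taylor expansion of $Q[\tilde x]-Q[x]$, the term $Q_j[x](\tilde x-x)^{(j)}$ has order $p-j$ at $y$, and all other terms have larger order. This contradicts $Q[\tilde x]=Q[x]=0$.

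Thus $J_yx\notin J_y(\Omega\setminus\{x\})$ for all but a fraction $2B/q\le\theta$ of the $y$'s. Remove $x$ and use induction on $|\Omega|$.
\end{proof}

\subsection{Gluing Sparse Measures}
Let $X$ be a finite subspace of a vector space over $\F_q$. Let $\pi_{a,y}$, for $a\in\{1,2,3\}$ and $y\in\F_q$, be linear operators on the ambient space that commute whenever their first indices differ. We assume the following for every ordering $(a,a',a'')$ of $\{1,2,3\}$.
\begin{itemize}
\item[(G1)] The family $(\pi_{a,y})_y$ is $\theta$-lossless on every space $\pi_{a',y'}X$ and every space $\pi_{a',y'}\pi_{a'',y''}X$.
\item[(G2)] Suppose that $\eta_y\in\pi_{a,y}X$ and $\zeta_z\in\pi_{a',z}X$ \emph{agree}, meaning $\pi_{a',z}\eta_y=\pi_{a,y}\zeta_z$, for all but $8\theta q^2$ pairs $(y,z)$. Then some $x\in X$ has $\pi_{a,y}x=\eta_y$ for at least $0.9q$ values of $y$, and $\pi_{a',z}x=\zeta_z$ for at least $0.9q$ values of $z$.
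\end{itemize}

\begin{lemma}\label{lem:glue}
Let $\mu_{a,y}$ be measures on $\pi_{a,y}X$ with $t\le3L$ atoms in total. Suppose that
\begin{equation}\label{eq:compat}
(\pi_{a',z})_*\mu_{a,y}=(\pi_{a,y})_*\mu_{a',z}\qquad\text{for all }a\ne a'\text{ and all }y,z.
\end{equation}
Then there is a measure $\mu$ on $X$, with at most $t/3$ atoms, such that $\mu_{a,y}=(\pi_{a,y})_*\mu$ for all $a,y$.
\end{lemma}

\begin{proof}
Suppose $t>0$. By symmetry, assume that the average number of atoms of $\mu_{a,y}$ over $y$ is largest for $a=1$, and call it $\bar t$. Choose $y_1,y_2,y_3$ independently and uniformly. Let $\Omega_a$ be the set of atoms of $\mu_{a,y_a}$, and map it into $\pi_{1,y_1}\pi_{2,y_2}\pi_{3,y_3}X$ by the other two operators. Let $l_a$ be $|\Omega_a|$ minus the size of its image. By (G1), the expectation of $l_a$ is at most $2\theta\bar t$.

Call an atom in $\Omega_1$ \emph{clean} if its image has exactly one preimage in each $\Omega_a$. At most $2l_1$ atoms of $\Omega_1$ share their image with another atom of $\Omega_1$. By \eqref{eq:compat}, the three measures have the same image, so the image of each remaining atom has preimages in both $\Omega_2$ and $\Omega_3$. At most $l_2+l_3$ of these images have several preimages in one of the two sets. The expected number of atoms of $\Omega_1$ that are not clean is thus at most $8\theta\bar t$. We can therefore fix $y_1$ and an atom $\xi$ of $\mu_{1,y_1}$ that is clean for all but $8\theta q^2$ pairs $(y_2,y_3)$. Let $c$ be its weight.

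Suppose that $\xi$ is clean for $(y,z)$, and let $\eta\in\Omega_2$ and $\zeta\in\Omega_3$ be the atoms with the same image as $\xi$. Restricting \eqref{eq:compat} to the fiber over this image shows that $\xi,\eta,\zeta$ agree pairwise and all have weight $c$. Furthermore, $\eta$ is the only atom of $\mu_{2,y}$ that agrees with $\xi$, so $\eta=\eta_y$ depends only on $y$. Likewise, $\zeta=\zeta_z$ depends only on $z$. At most $8\theta q$ members of each of these two families are left undefined; set them to zero and let $x$ be given by (G2).

Subtract from every $\mu_{a,y}$ the point mass of weight $c$ at $\pi_{a,y}x$. This preserves \eqref{eq:compat}. It removes an atom from at least $2(0.9-8\theta)q\ge1.6q$ of the $3q$ measures, and adds at most one atom to each of the others. The total number of atoms drops by at least $0.2q\ge3$, and induction on $t$ completes the proof.
\end{proof}

\subsection{Networks That Represent Polynomials}
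A \emph{network} is a finite collection of nodes. Node $i$ has a finite alphabet $S_i$ and some functions on $S_i$, called \emph{ports}. Certain pairs of ports are \emph{joined}, and a port may take part in several joins. A \emph{solution} assigns a measure $\mu_i$ on $S_i$ to each node so that $g_*\mu_i=g'_*\mu_j$ whenever a port $g$ of $i$ is joined to a port $g'$ of $j$. These are linear equations in the weights.

\begin{definition}
A network \emph{represents} a finite set $S$ through maps $v_i:S\to S_i$, called views, if:
\begin{enumerate}
\item $g\circ v_i=g'\circ v_j$ for every join; and
\item every solution with $t\le L$ atoms in total has the form $\mu_i=(v_i)_*\mu$, for a measure $\mu$ on $S$ with at most $t$ atoms.
\end{enumerate}
\end{definition}

We need two representations of polynomials. The first has few nodes, and the second has alphabets barely larger than $L$.

\begin{proposition}\label{prop:poly}
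For each of the following descriptions, there are an integer $\Delta\in[m,8m]$ and a network representing $\cP_\Delta$ in which each jet $J_y$ is a linear function of a single view.
\begin{enumerate}
\item[(a)] There are $3q$ nodes. Each has $2q$ linear ports, and its alphabet is an $\F_q$-space of dimension at most $4m^{2/3}b$.
\item[(b)] There are $2^{O(\log^2m)}$ nodes. Each has $q$ ports and an alphabet of size $q^{(1+2/\kappa)b}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $D$ be the least multiple of $b$ with $D^3\ge m$, so that $D\le 2m^{1/3}$, and put $\Delta=D^3$. Every $x\in\cP_\Delta$ is uniquely of the form $F(Z,Z^D,Z^{D^2})$, where $F(Z_1,Z_2,Z_3)$ has degree less than $D$ in each variable. Let $X$ be the space of these $F$, and let $\pi_{a,y}$ be the remainder modulo $(Z_a-y)^b$. The views are the $\pi_{a,y}F$, and the joins express \eqref{eq:compat}. The view $\pi_{1,y}F$ determines $J_yx$. By Lemma \ref{lem:glue}, it remains to verify (G1) and (G2).

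Condition (G1) is Lemma \ref{lem:KT}, over the field of rational functions in the other two variables. For (G2), put $r=D/b$, and call $y$ good if $\eta_y$ disagrees with at most $80\theta q$ of the $\zeta_z$. At least $0.9q$ values are good. Choose $r$ of them. By the Chinese remainder theorem, some $F\in X$ has $\pi_{a,y}F=\eta_y$ for the chosen values. All but $80r\theta q\le0.1q$ of the $\zeta_z$ agree with all the chosen $\eta_y$, and hence equal $\pi_{a',z}F$ by uniqueness in that theorem. Every good $\eta_y$ agrees with at least $r$ of these $\zeta_z$, and so equals $\pi_{a,y}F$ for the same reason.

(b) Identify $x\in\cP_e$ with the binary form $V^{e-1}x(U/V)$, and consider the commuting operators $\partial_y=y\,\partial/\partial U+\partial/\partial V$ on forms. For $k<e<q$, the operator $\partial_y^k:\cP_e\to\cP_{e-k}$ multiplies $(Z-y)^j$ by $(e-1-j)\cdots(e-k-j)$. It is therefore onto, and $\partial_y^kx$ carries the same information as $x$ modulo $(Z-y)^{e-k}$. By Lemma \ref{lem:KT}, the family $(\partial_y^k)_y$ is $\theta$-lossless if $e-k\ge b$ and $e\le9m$.

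Suppose that $4k\le e\le9m$ and $e-3k\ge b$. We claim that Lemma \ref{lem:glue} applies to $X=\cP_e$ with $\pi_{a,y}=\partial_y^k$ for all three values of $a$. We have just verified (G1). Let $K_y\subseteq\cP_e$ be the $k$-dimensional kernel of $\partial_y^k$. The dual of $\cP_e$ is the space of forms of degree $e-1$ in $\partial/\partial U$ and $\partial/\partial V$, and the annihilator of $K_y$ consists of the multiples of $\partial_y^k$. For four distinct values of $y$, the common multiples have codimension $4k$. Hence any four of the $K_y$ are independent. By comparing dimensions, $\ker\partial_y^k\partial_z^k=K_y+K_z$ for $y\ne z$.

Regard $\eta_y$ and $\zeta_z$ as cosets of $K_y$ and $K_z$. For $y\ne z$, they agree exactly when they intersect. With probability at least $1-32\theta-6/q\ge0.9$, four random values $y_0,z_0,y,z$ are distinct and each of $\eta_{y_0},\eta_y$ meets each of $\zeta_{z_0},\zeta_z$. The successive differences of the four intersection points then lie in four independent kernels and sum to zero, so the four points coincide. Fix $(y_0,z_0)$ for which this happens for at least $0.9q^2$ pairs $(y,z)$. The unique point of $\eta_{y_0}\cap\zeta_{z_0}$ satisfies (G2), which proves the claim.

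We now iterate. Put $b_0=b/\kappa$ and $\rho=\kappa+2$, and let $\Delta=2^J\rho b_0$ with $J$ least such that $\Delta\ge m$. Form a sequence of \emph{steps}: for $j=J-1,\dots,0$, take $\rho$ steps of size $2^jb_0$. At a step of size $k$, choose any $y\in\F_q$ and apply $\partial_y^k$. The choices form a tree with $\cP_\Delta$ at the root and $\cP_{\rho b_0}$ at each of its $q^{\rho J}$ leaves. The leaves are the nodes, and their views are the composite operators. The ports of a leaf are the $q$ choices for one further step of size $b_0$. Join two ports whenever their composite operators from the root are equal. The leaf obtained by always choosing $y$ determines $J_y$.

Take a solution with at most $L$ atoms. We show, moving up from the leaves, that each vertex carries a measure whose images are the given measures at the leaves below it, and which has no more atoms than those leaves have in total. Consider a vertex with space $\cP_e$ and next step $k$, and let $\mu_y$ be the measures of its children. Since $e\ge(\rho+1)k$, we have $e\ge4k$ and $e-3k\ge b$.

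Counting the step to the ports, a step of size $k$ in the tree is followed either by one of size $k$ or by two of size $k/2$. Thus the operator $\partial_y^k\partial_z^k$ is reached both through child $y$ and through child $z$. Continuing from there by identical choices leads to joined ports. These continuations form a family that is $(\rho J+1)\theta$-lossless, so the comparison principle gives $(\partial_z^k)_*\mu_y=(\partial_y^k)_*\mu_z$. Lemma \ref{lem:glue}, applied with $\mu_{a,y}=\mu_y$, now gives the required measure. Its factor $1/3$ compensates for using each child three times.
\end{proof}

\subsection{Networks That Represent Programs}
A \emph{program of width $m$} is a nonempty sequence of instructions acting on a memory in $\{0,1\}^m$. An instruction names three cells and a partial map from $\{0,1\}^3$ to itself. It overwrites the three cells by this map, or rejects if the map is undefined. A \emph{checker} is a program each of whose initial segments is injective on the memories that it does not reject. For example, a program is a checker if it first verifies that its work cells are zero and afterwards changes only work cells.

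A node has \emph{width $m$ and length $l$} if its alphabet is the set of memories accepted by a checker, each port maps such a memory to the final memory of some program, and these programs have width $m$ and at most $l$ instructions in total.

Fix one of the networks in Proposition \ref{prop:poly}. Pad a memory $x$ with zeros to $\Delta+3$ cells, and let $\hat x\in\cP_{\Delta+3}$ be the polynomial whose values at $0,\dots,\Delta+2$ are the contents of the cells.

\begin{lemma}\label{lem:prog}
The alphabet $S$ of a node of width $m$ and length $l$ is represented by a network consisting of $O(l+m)$ copies of the fixed network, in which every alphabet is enlarged by a label of three bits. For each port $g$ of the original node and each $y\in\F_q$, the new network has a port whose value on the view of $x\in S$ is $J_y\widehat{g(x)}$. In case (a), the new nodes have width at most $m^{3/4}$ and length $m^{O(1)}$.
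\end{lemma}

\begin{proof}
Let instructions act on all of $\cP_{\Delta+3}$, rejecting when one of their three cells is not Boolean. Prefix the checker with a pass that changes nothing, reads every cell, and verifies that the padding is zero. The resulting program accepts exactly the polynomials $\hat x$ with $x\in S$, and its initial segments are still injective.

Consider an occurrence $\iota$ of an instruction, with cells $u_1,u_2,u_3$. The polynomials that it accepts are uniquely of the form
$$P=R_r+(Z-u_1)(Z-u_2)(Z-u_3)\,Q,\qquad Q\in\cP_\Delta,$$
where $r\in\{0,1\}^3$ is in the domain of $\iota$ and $R_r\in\cP_3$ interpolates $r$ at the three cells. Give $\iota$ a copy of the fixed network for $Q$, and append the label $r$ to all its views and ports. A solution of this copy splits according to $r$. If it has $t\le L$ atoms, it therefore comes from a measure $\nu_\iota$, with at most $t$ atoms, on the polynomials accepted by $\iota$.

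The difference $\iota(P)-P$ depends only on $r$. Hence both $J_yP$ and $J_y\iota(P)$ are functions of $r$ and $J_yQ$. Add them, as \emph{entry} and \emph{exit} ports, to the node that determines $J_yQ$. For each $y$, join the exit port of every instruction to the entry port of the next one, and join the entry ports of the first instructions of all the programs to one another. The views of $x\in S$ are obtained by running the programs on $x$. The exit ports of the last instruction of the program for $g$ have the values $J_y\widehat{g(x)}$.

Take a solution with $t\le L$ atoms. By Lemma \ref{lem:KT} and the comparison principle, all first instructions carry the same measure $\mu$, which has at most $t$ atoms, and $\nu_{\iota'}=\iota_*\nu_\iota$ whenever $\iota'$ follows $\iota$. Suppose that all atoms of $\mu$ survive the first $j$ instructions of the checker. By injectivity their images cannot cancel. These images are therefore atoms of the next measure, and the next instruction accepts them. By induction, $\mu$ is supported on $S$. Every $\nu_\iota$ is the appropriate image of $\mu$, so the network represents $S$.

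In case (a), write the label and the field elements of a view in binary, and add work cells that are required to be zero. The checker of the new node tests, without changing the data, that the label is allowed and that each number is less than $q$. The node has at most $2q+2$ ports. For each label, a port is an affine map over $\F_q$ whose output is no longer than the view. Evaluate it one product at a time, reusing work cells, then copy the result to the first cells and erase the others. This takes $m^{O(1)}$ instructions and $O(m^{2/3}b\log^2q)\le m^{3/4}$ cells.
\end{proof}

\subsection{Proof of Theorem \ref{thm:enc}}
Start with a single node whose alphabet is the set of inputs of $f$, padded with zero work cells, and whose only port computes $f$. Call this port \emph{public}. This network represents the set of inputs. The node has width $m_0=\max\{O(\ell),m_*\}$ and length $O(m_0)$.

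A \emph{round} applies to a network whose nodes all have the same width $m\ge m_*$. It replaces every node by the network of Lemma \ref{lem:prog}, using the same $q$, $b$, and $\Delta$ for all nodes. A join between $g$ and $g'$ is replaced by the $q$ joins between $J_y\hat g$ and $J_y\hat g'$. A public port $g$ is replaced by the $q$ public ports $J_y\hat g$.

After a round, the network still represents the set of inputs. Indeed, a solution with $t\le L$ atoms yields measures on the old alphabets with at most $t$ atoms in total, and these satisfy the old joins by the comparison principle.

While $m_j>m_*$, perform a round using network (a), and pad the new nodes to width $m_{j+1}=\max\{\lfloor m_j^{3/4}\rfloor,m_*\}$. When the width is $m_*$, perform a last round using network (b). The product of all the widths is at most $m_0^4m_*$. The lengths produced by a round of type (a) are polynomial in the width at which it was performed. Hence the final number of nodes is
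$$M\le m_0^{O(1)}\,2^{O(\log^2m_*)}=\ell^{O(1)}L^{o(1)}.$$
Choose $L$ to be a fixed power of $\ell$ large enough that $M\le L^{\delta/3}$. In the last round, $m=m_*=L^{o(1)}$, and the minimality of $b$ gives $m^{\kappa b}\le6Lm^{\kappa^2}$. Each final alphabet thus has size at most
$$8q^{(1+2/\kappa)b}\le8\big(6Lm^{\kappa^2}\big)^{(1+5/\kappa)(1+2/\kappa)}\le L^{1+8/\kappa}\le L^{1+\delta/3}.$$
The final network can consequently be written down in polynomial time. On the views of $w$, its public ports take the values $\phi(f(w))$, where $\phi$ ranges over the compositions of one jet per round with the intervening injective changes of representation. This family $\Phi$ is lossless with error $\sum_jm_j^{-2}<1/2$.

Let $\bH$ have one column for each letter of each final alphabet. Its first group of rows expresses the joins. Its second group computes the image measure at each public port. Let $E(w)$ place a one on the view of $w$ at every node. Let $\sigma(a)$ consist of zeros for the joins and of the unit masses at $\phi(a)$, $\phi\in\Phi$, for the public ports. Then $\bH E(w)=\sigma(f(w))$. The views of a first instruction give all jets of the initial memory, so $w$ is recovered from $E(w)$ by interpolation, one round at a time. This proves (1).

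Suppose that $\bH\mathbf z=0$ and that $\mathbf z$ has at most $L$ nonzero entries. Then $\mathbf z$ is a solution of the network, so $\mathbf z=\sum_w\mu(w)E(w)$ for a measure $\mu$ with at most $L$ atoms. The second group of rows gives $\phi_*(f_*\mu)=0$ for all $\phi\in\Phi$, and hence $f_*\mu=0$. If $f$ is injective, then $\mu=0$ and $\mathbf z=0$. No step depended on the field of weights, which proves (2).

Finally, to ensure that the kernel is nonzero, append $L+1$ coordinates together with equations making them equal, and pad $E$ and $\sigma$ with zeros. Properties (1) and (2) persist, and there are at most $L^{1+2\delta/3}+L+1\le L^{1+\delta}$ columns. \qed

\section{EARLIER RECONSTRUCTION IS HARD}\label{sec:hard}

We say that a tuple constructed from an injective circuit $f$ \emph{hides} $f$ if it is well posed and the following two tasks can be performed in polynomial time, given $f$: from $f(w)$, produce a valid input to Problem \ref{prob}; and from the answer to that input, compute $w$. The tuple itself does not depend on $w$ or on $f(w)$.

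We begin with systems for which time is of no help.

\begin{theorem}\label{thm:static}
Fix $0<\varepsilon<1/3$. From an injective circuit $f$ one can construct, in polynomial time, a tuple $(\mathbf I_n,\bC,s,1)$ that hides $f$, has $N$ scalar sensors, and satisfies $d_1>N^{1-\varepsilon}$ and $s\le N^\varepsilon$. The attacks used are constant in time, so all later samples repeat the first.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:enc} with $\delta=\varepsilon$, and let the columns of $\bG$ be a rational basis of $\ker\bH$. Set $\bC=\bG$ and $s=M$. Then $L<N\le L^{1+\varepsilon}$ and $d_1>L>2s$, which give the stated bounds. Given $a=f(w)$, compute any rational solution $\bY$ of $\bH\bY=\sigma(a)$. Since $\bH E(w)=\sigma(a)$, there is a vector $\mathbf u$ with
\begin{equation}\label{eq:static}
\bY=\bG\mathbf u+E(w).
\end{equation}
Thus $\bY$ is a measurement of the state $\mathbf u$ with $M$ attacked sensors. From $\mathbf u$ we obtain $E(w)$, and then $w$.
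\end{proof}

The next theorem matches Corollary \ref{cor:alg}. Its systems have the largest possible eigenvalue observability index.

\begin{theorem}\label{thm:delay}
Fix $\alpha\ge0$ and $\varepsilon>0$ with $\alpha+\varepsilon<1$. From an injective circuit $f$ one can construct, in polynomial time, a tuple $(\A,\bC,s,\tau)$ that hides $f$ and has the following properties:
\begin{enumerate}
\item $\A$ is the cyclic shift on $n$ coordinates, so its eigenvalues are distinct;
\item every sensor is scalar and observes every eigenvalue;
\item $d_1\ge3n^\alpha s$ and $\tau\ge n^{1-\alpha-\varepsilon}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose a rational $\beta>0$ with $\alpha<1/(1+\beta)<\alpha+\varepsilon$. Then choose $\delta>0$ so small that
\begin{equation}\label{eq:exp}
\alpha(1+\beta+\delta)<1-\delta,\qquad(1-\alpha-\varepsilon)(1+\beta+\delta)<\beta.
\end{equation}
Apply Theorem \ref{thm:enc}, and let $\bG$, with columns $\mathbf g_0,\dots,\mathbf g_{r-1}$, be a rational basis of $\ker\bH$. Let $\mathcal I$ index the nonzero rows $\bG_i$. For some integer $1\le t\le r|\mathcal I|$, the vector $\sum_jt^j\mathbf g_j$ has no zero entry in $\mathcal I$. Replacing $\mathbf g_0$ by a large multiple of this vector, we may assume that
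\begin{equation}\label{eq:dom}
|G_{i0}|>\sum_{j>0}|G_{ij}|,\qquad i\in\mathcal I.
\end{equation}

Put $\tau=\lceil L^\beta\rceil$, $n=r\tau$, and $s=2\tau M$. Let $\A$ move coordinate $j$ to coordinate $j+1$ modulo $n$. Split the state into the blocks $\x^{[k]}=(x_{k+\tau j})_{0\le j<r}$, for $0\le k<\tau$. For each $i\in\mathcal I$ and each $c\in\{2,\dots,2\tau+1\}$, introduce the sensor
$$\bC_{i,c}\,\x=\sum_{k=0}^{\tau-1}c^k\,\bG_i\x^{[k]}.$$

The eigenvectors of $\A$ are the multiples of $(\omega^j)_j$ with $\omega^n=1$. On this vector, the sensor reads
$$\Big(\sum_{k<\tau}(c\omega)^k\Big)\Big(\sum_{j<r}G_{ij}\,\omega^{\tau j}\Big).$$
The first factor is nonzero because $|c\omega|>1$, and the second is nonzero by \eqref{eq:dom}. This proves (2).

If $\x\ne0$, then some block is nonzero. For more than $L$ indices $i$, the reading $\bC_{i,c}\x$ is then a nonzero polynomial in $c$ of degree less than $\tau$. Hence $d_1\ge L\tau$ and $d_1/s\ge L^{1-\delta}/2$. Since $n\le2L^{1+\beta+\delta}$, property (3) follows from \eqref{eq:exp} for large $L$. In particular, the tuple is well posed.

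Given $f(w)$, compute $\bY$ as in \eqref{eq:static}, and let sensor $(i,c)$ report $c^kY_i$ at each time $k<\tau$. Consider the initial state whose block $0$ is $\mathbf u$ and whose other blocks vanish. At time $k<\tau$, the vector $\mathbf u$ occupies block $k$, so the true output is $c^k\bG_i\mathbf u$. The reports differ from the true outputs only at sensors $(i,c)$ with $E(w)_i=1$, and there are at most $s$ of these. The reports are thus a valid input to Problem \ref{prob}, and the answer reveals $\mathbf u$, $E(w)$, and $w$.
\end{proof}

\section{CONNECTIONS BETWEEN STATE RECONSTRUCTION AND ONE-WAY FUNCTIONS}\label{sec:owf}

We now identify the exact assumption under which these systems are hard. A sequence of tuples is \emph{constructible} if its $j$th member can be computed in time polynomial in $j$. It is \emph{tractable} if Problem \ref{prob} for its $j$th member can be solved in time polynomial in $j$ and in the length of the measurements.

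\begin{theorem}\label{thm:equiv}
Fix parameters allowed in Theorem \ref{thm:static}, and parameters allowed in Theorem \ref{thm:delay}. The following are equivalent:
\begin{enumerate}
\item[(a)] $\mathrm P=\mathrm{UP}$.
\item[(b)] Every constructible sequence of well-posed tuples is tractable.
\item[(c)] Statement (b) holds for tuples with $\A=\mathbf I_n$, scalar sensors, $d_1>N^{1-\varepsilon}$, and $s\le N^\varepsilon$.
\item[(d)] Statement (b) holds for tuples with properties (1)--(3) of Theorem \ref{thm:delay}.
\end{enumerate}
The equivalence also holds with unlimited offline computation. In that version, sequences need only have polynomial description length, reconstruction is performed by polynomial-size circuits, and (a) is replaced by:
\begin{enumerate}
\item[(a$'$)] Every polynomial-size sequence of injective circuits has polynomial-size left inverses.
\end{enumerate}
\end{theorem}

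\begin{proof}
Assume (a), and fix a constructible sequence of well-posed tuples. Define a function $F$ on strings as follows. Suppose that $z$ is the canonical encoding of a triple $(1^j,\bY,\x)$ in which $\x$ explains the measurements $\bY$ of all but $s$ sensors of the $j$th tuple. Then let $F(z)=(0,1^j,\bY)$. For all other strings, let $F(z)=(1,z)$. This polynomial-time function is injective because the tuples are well posed. It is honest because $\x$ is the unique solution of the linear equations of the sensors that it explains, and so has polynomial length. Inverting $F$ solves Problem \ref{prob}, which gives (b). Clearly (b) implies (c) and (d).

Assume (c) or (d), and let $F$ be honest, injective, and computable in polynomial time. Its restriction to inputs of length $j$, with outputs padded unambiguously to a common length, is computed by an injective circuit $f_j$ that can be built in polynomial time. Theorem \ref{thm:static} or \ref{thm:delay} gives a constructible sequence of tuples hiding the $f_j$. To invert $F$, try each of the polynomially many possible input lengths, run the reconstruction algorithm within its time bound, and test the resulting candidate. This gives (a).

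The same two reductions, applied separately to each input length with the tuples built into the circuits, prove the version with offline computation.
\end{proof}

\begin{corollary}\label{cor:main}
Fix $0\le\alpha<1$ and $0<\varepsilon<1-\alpha$, and consider the $2s$-eigenvalue observable systems with $d_1\ge3n^\alpha s$.
\begin{enumerate}
\item One sample determines the state, and $\lfloor n^{1-\alpha}\rfloor+1$ samples allow reconstruction in polynomial time.
\item Unless $\mathrm P=\mathrm{UP}$, some constructible sequence of such systems has no polynomial-time reconstruction from at most $n^{1-\alpha-\varepsilon}$ samples.
\item Unless $\mathrm{UP}\subseteq\mathrm{P/poly}$, the conclusion of (2) holds for polynomial-size circuits.
\item Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm that receives the system as input reconstructs the state of all such systems from at most $n^{1-\alpha-\varepsilon}$ samples.
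\end{enumerate}
Statements (2)--(4) also hold for the systems of Theorem \ref{thm:static}, with any number of samples.
\end{corollary}

\begin{proof}
Statement (1) follows from $d_1>2s$ and Corollary \ref{cor:alg}, and (2) follows from Theorem \ref{thm:equiv}. For (3), take a verifier for a language in UP. Map $(a,w)$ to $(0,a)$ if $w$ is a witness for $a$, and to $(1,a,w)$ otherwise. This map is injective, and polynomial-size reconstruction for the tuples hiding its circuits would place the language in P/poly.

For (4), given a formula with at most one satisfying assignment, map $w$ to the zero string if it satisfies the formula, and to $(1,w)$ otherwise. Reconstruction for the tuple hiding this circuit finds the assignment if it exists, and the result can be checked. A polynomial-time algorithm for satisfiability under this promise implies $\mathrm{NP}=\mathrm{RP}$ \cite{VV}. These arguments apply equally with Theorem \ref{thm:static}, where further samples can be generated by repetition.
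\end{proof}

\begin{remark}
For a concrete family, let $f$ map a sorted list of primes to $(0,\text{its product})$ and every other string $z$ to $(1,z)$. Primality can be tested in polynomial time \cite{AKS}, so this yields explicit plants for which Problem \ref{prob} is at least as hard as factoring. Their sparse observability is a theorem and never has to be checked. The difficulty of reconstruction is thus separate from the coNP-completeness of checking sparse observability, which motivated the conjecture in \cite{MMST}.
\end{remark}

\section{CONCLUSION}\label{sec:concl}

For noiseless $2s$-eigenvalue observable systems, a state that is determined by $\tau$ samples can be computed efficiently at most $ns/(d_\tau-2s)$ samples later. If worst-case injective one-way functions exist, the exponent of this delay is optimal at every level $n^\alpha$ of redundancy with $0\le\alpha<1$, and without eigenvalue observability the delay can be infinite. Our lower bounds concern specially constructed plants and leave a factor $n^\varepsilon$ undetermined. All our results use exact arithmetic, and we have not bounded condition numbers. Whether the same delay can be attained with an error guarantee under measurement noise remains open.

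\end{document}
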